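# A SHORT PROOF OF NORMALIZED CONVERGENCE FOR EMPIRICAL STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The convergence rate theorem of Ermoliev and Norkin is given a short proof. The feasible set is a compact subset of $R^n$. The random objective is square integrable and has a square integrable Lipschitz constant. For the rate of the $\varepsilon$-optimal sets, $\varepsilon>0$, the problem is also assumed convex. The functional central limit theorem on which the result rests is proved rather than quoted. It follows from one scalar inequality and one estimate in which a Hölder constant absorbs its own approximation error.

## CONTENTS

1. Introduction
2. A Hölder estimate, consequences
3. Perturbed minimization problems
4. Empirical programs, the rate of convergence

References

## 1. Introduction

Ermoliev and Norkin [6] call a sequence of random errors $\delta_s\ge 0$ *normalized convergent* to zero if $\liminf_s P\{\nu_s\delta_s<t\}\ge H(t)$ for all $t$, where $\nu_s\to\infty$ and $H$ is a distribution function. Their main result ([6], Theorem 4.14) concerns stochastic programs on a compact subset of $R^n$, under Lipschitz and second moment conditions. It establishes such convergence, with $\nu_s=\sqrt s$, for empirical optimal values and, in the convex case, for $\varepsilon$-optimal sets. It also gives consistency of the optimal sets. Theorems 4.7 and 4.8 below recover the whole statement.

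The difficult ingredient is a central limit theorem in the space of continuous functions. It is quoted in [6] from [8] and is a case of the theorem of Jain and Marcus [7]. Later treatments such as [10] and [12] likewise take the functional limit theorem as an input. Its usual proofs go through symmetrization and a chaining bound for subgaussian processes (see [9], Chapter 14), operators of type 2 [16], or bracketing with truncation along a chain ([13], Chapter 19). The closest work in stochastic optimization is that of Oliveira and Thompson [11], who combine self-normalization with chaining to obtain deviation bounds under second moments.

Our simplification is in this ingredient. An empirical error is a Lipschitz function, so its Hölder constant $K$ is finite from the outset. Moving each of two points once to a finite net then gives $K\le K/2+5B$, where $B$ involves only difference quotients on nets. The inequality $e^{a-a^2}\le 1+a+a^2$ controls all these quotients together. No symmetrization, truncation, telescoping chain or entropy integral is needed.

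Both devices have predecessors. The scalar inequality is a crude form of those used for self-normalized sums in [2] and [5]. Absorption is familiar from the estimate of a matrix norm on a net ([14], Section 4.4). A reduction of Hölder constants to countably many increments is obtained by chaining in [4]. What we contribute is the short proof that results from combining the two devices.

We use the central limit theorem in $R^d$, the Arzelà–Ascoli theorem, and these facts about weak convergence on complete separable metric spaces [3]:

- A tight sequence of laws has a weakly convergent subsequence (Prokhorov).
- If $G_s\xrightarrow{D}h$, then $\liminf_s P\{G_s\in U\}\ge P\{h\in U\}$ for open $U$. The probabilities converge if $P\{h\in\partial U\}=0$ (portmanteau).
- Convergence in distribution survives continuous mappings and perturbations that tend to zero in probability.

## 2. A Hölder estimate, consequences

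Throughout, $X\subset R^n$ is compact with diameter $D>0$; the case of a single point is immediate. The space $C(X)$ has the maximum norm $\|\cdot\|$. Its Borel $\sigma$-field is generated by the point evaluations.

**Definition 2.1.** For $g\in C(X)$ put

$$Q_g(u,v)=\frac{g(u)-g(v)}{|u-v|},\qquad K(g)=\sup_{x\ne y}\frac{g(x)-g(y)}{\sqrt{|x-y|}},$$

with $Q_g(u,u)=0$. The functional $K$ is lower semicontinuous, hence Borel.

For $m=1,2,\dots$ fix a maximal set $N_m\subset X$ with mutual distances greater than $1/m$. Every point of $X$ lies within $1/m$ of $N_m$. If $D\le1$, then $N_m$ has at most $(2m+1)^n\le(3m)^n$ points. Indeed, the balls of radius $1/(2m)$ around them are disjoint and lie in one ball of radius $1+1/(2m)$.

**Lemma 2.2.** *Let $D\le 1$ and let $g$ be Lipschitz on $X$. If $Q_g(u,v)\le B\sqrt m$ for all $m$ and all $u,v\in N_m$, then $K(g)\le10B$.*

**Proof.** Take $x\neq y$ and put $r=|x-y|\le 1$. Choose an integer $m$ between $16/r$ and $17/r$, and points $u,v\in N_m$ within $r/16$ of $x,y$ respectively. Then $|u-v|\le 9r/8$, and $B\ge Q_g(u,u)/\sqrt m=0$. Hence

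$$g(x)-g(y)\le 2K(g)\sqrt{\frac r{16}}+B\sqrt{\frac{17}r}\cdot\frac{9r}8\le\Big(\frac{K(g)}2+5B\Big)\sqrt r .$$

Thus $K(g)\le K(g)/2+5B$. Since $g$ is Lipschitz, $K(g)$ is finite and the claim follows. ∎

**Theorem 2.3.** *Let $(\xi_k,M_k)$, $k=1,2,\dots$, be independent identically distributed pairs, with $\xi_k$ taking values in $C(X)$. Suppose that for all $x,y\in X$*

$$E\xi_k(x)=0,\qquad |\xi_k(x)-\xi_k(y)|\le M_k|x-y|,\qquad \sigma^2=EM_k^2<\infty .$$

*Then the sums $G_s=(\xi_1+\dots+\xi_s)/\sqrt s$ satisfy $\sup_s EK(G_s)<\infty$.*

**Proof.** Rescaling $X$ multiplies $M_k$ and $K$ by constants, so we may assume $D\le1$. For every real $a$,

$$e^{a-a^2}\le 1+a+a^2 .$$

For $|a|\le1$ this follows from the power series of $e^a$. For $|a|>1$ the number 1 lies between the two sides.

Put $V=(M_1^2+\dots+M_s^2)/s$, so that $EV=\sigma^2$. For fixed $u,v$ the variables $a_k=Q_{\xi_k}(u,v)/\sqrt s$, $k\le s$, are independent and centered. Their sum is $Q_{G_s}(u,v)$ and the sum of their squares is at most $V$. Therefore

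$$E\exp\big(Q_{G_s}(u,v)-V\big)\le\prod_{k=1}^s Ee^{a_k-a_k^2}\le\prod_{k=1}^s(1+Ea_k^2)\le e^{\sigma^2}.$$

Consequently the random variable

$$W=\sum_{m=1}^\infty\ \sum_{u,v\in N_m}\exp\big(Q_{G_s}(u,v)-V-\sqrt m\,\big)$$

has mean at most $c=e^{\sigma^2}\sum_m(3m)^{2n}e^{-\sqrt m}<\infty$. Each exponent $z$ in this sum satisfies $z\le e^z\le W$. So for all $m$ and all $u,v\in N_m$,

$$Q_{G_s}(u,v)\le \sqrt m+V+W\le(1+V+W)\sqrt m .$$

Lemma 2.2 gives $EK(G_s)\le 10(1+\sigma^2+c)$, which does not depend on $s$. ∎

The case of the Jain–Marcus theorem that we need is now a consequence.

**Theorem 2.4.** *Suppose in addition that $E\xi_1(x_0)^2<\infty$ for some $x_0\in X$. Then $\sup_sE\|G_s\|<\infty$, and $G_s\xrightarrow{D}h$ in $C(X)$, where $h$ is centered Gaussian with the covariance of $\xi_1$.*

**Proof.** Put $J(g)=|g(x_0)|+\sqrt D\,K(g)\ge\|g\|$. By Theorem 2.3 and the equality $EG_s(x_0)^2=E\xi_1(x_0)^2$, the means $EJ(G_s)$ are bounded. The sets $\{J\le b\}$ are compact by the Arzelà–Ascoli theorem, so Markov's inequality makes the laws of $G_s$ tight.

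Every $\xi_1(x)$ is square integrable, since $|\xi_1(x)|\le|\xi_1(x_0)|+DM_1$. By the central limit theorem in $R^d$, all weak limit points have the stated Gaussian finite-dimensional distributions, and therefore coincide. Prokhorov's theorem gives the convergence. ∎

## 3. Perturbed minimization problems

For $\varphi\in C(X)$ and $\varepsilon\ge0$ write

$$\varphi^*=\min_X\varphi,\qquad X_\varepsilon(\varphi)=\{x\in X\mid\varphi(x)\le\varphi^*+\varepsilon\}.$$

For nonempty compact sets let $\Delta(A,B)=\max_{a\in A}\operatorname{dist}(a,B)$ and $\rho_H(A,B)=\max\{\Delta(A,B),\Delta(B,A)\}$.

The following estimates are standard. The convex combination in part (c) is that of [6], Theorem 3.11, applied here in both directions. Lipschitz stability of $\varepsilon$-optimal sets goes back at least to Attouch and Wets [1].

**Theorem 3.5.** *Let $\varphi,\psi\in C(X)$ and $\eta=\|\varphi-\psi\|$.*

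*(a) $|\varphi^*-\psi^*|\le\eta$.*

*(b) For each $r>0$ there is $\gamma=\gamma(\varphi,r)>0$ such that $\eta<\gamma$ implies $\Delta(X_0(\psi),X_0(\varphi))<r$.*

*(c) If $X,\varphi,\psi$ are convex and $\varepsilon>0$, then $\rho_H(X_\varepsilon(\psi),X_\varepsilon(\varphi))\le 2D\eta/\varepsilon$.*

**Proof.** Minimizing in $\varphi-\eta\le\psi\le\varphi+\eta$ gives (a). It follows that

$$\varphi(x)-\varphi^*\le\varepsilon+2\eta\qquad\text{for } x\in X_\varepsilon(\psi),\ \varepsilon\ge0. \tag{1}$$

For (b), the set $A_r=\{x\in X\mid\operatorname{dist}(x,X_0(\varphi))\ge r\}$ is compact, and we may assume it is nonempty. Put $2\gamma=\min_{A_r}\varphi-\varphi^*>0$. If $\eta<\gamma$, then by (1) no minimizer of $\psi$ lies in $A_r$.

For (c), take $x\in X_\varepsilon(\psi)$, $x^*\in X_0(\varphi)$ and $\lambda=2\eta/(\varepsilon+2\eta)$. By (1) and convexity, the point $x'=(1-\lambda)x+\lambda x^*$ satisfies

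$$\varphi(x')-\varphi^*\le(1-\lambda)(\varepsilon+2\eta)=\varepsilon,\qquad |x-x'|\le\lambda D\le 2D\eta/\varepsilon .$$

Now exchange $\varphi$ and $\psi$. ∎

**Remark 3.6.** For fixed $\varphi$, the three errors are Borel functions of $\psi$. The first is continuous by (a). The second is at least $r>0$ exactly on the closed set $\{\psi\mid\min_{A_r}\psi=\psi^*\}$. The third is continuous on the closed set of convex functions, by (c) and the triangle inequality.

## 4. Empirical programs, the rate of convergence

Let $\theta,\theta_1,\theta_2,\dots$ be independent identically distributed observations. We compare the minimization over $X$ of

$$F(x)=Ef(x,\theta)\qquad\text{and}\qquad F_s(x)=\frac1s\sum_{k=1}^sf(x,\theta_k).$$

As in [6], write

$$X^*=X_0(F),\quad X^*_s=X_0(F_s),\quad X^*_\varepsilon=X_\varepsilon(F),\quad X^*_{\varepsilon s}=X_\varepsilon(F_s).$$

The first definition of $X^*_{\varepsilon s}$ in [6] has $F(x)$ misprinted for $F_s(x)$. We use the set that appears in the proofs there. The hypotheses are those labelled C in [6].

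**C.** The set $X\subset R^n$ is compact, and

1. $f(x,\cdot)$ is measurable for each $x\in X$;
2. $|f(x,\theta)-f(y,\theta)|\le L(\theta)|x-y|$ for all $x,y\in X$;
3. $EL(\theta)^2<\infty$, and $Ef(x_0,\theta)^2<\infty$ for some $x_0\in X$.

Under C the function $F$ is finite and Lipschitz with constant $EL(\theta)$. Theorems 2.3 and 2.4 therefore apply with

$$\xi_k=f(\cdot,\theta_k)-F,\qquad M_k=L(\theta_k)+EL(\theta),\qquad G_s=\sqrt s\,(F_s-F).$$

Let $h$ be the Gaussian limit of $G_s$, and put $H(t)=P\{\|h\|<t\}$.

**Theorem 4.7.** *Under assumptions C, for every real $t$,*

1) $\displaystyle\liminf_{s\to\infty}P\{\sqrt s\,|F_s^*-F^*|<t\}\ge H(t)$;

2) $\Delta(X_s^*,X^*)\to0$ *in probability.*

*If moreover $X$ is convex, $f(\cdot,\theta)$ is convex for all $\theta$, and $\varepsilon>0$, then*

3) $\displaystyle\liminf_{s\to\infty}P\{\sqrt s\,\rho_H(X^*_{\varepsilon s},X^*_\varepsilon)<t\}\ge H\Big(\frac{\varepsilon t}{2D}\Big)$.

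**Proof.** All the events are measurable by Remark 3.6. Balls $\{g\mid\|g\|<t\}$ are open, so Theorem 2.4 gives $\liminf_sP\{\|G_s\|<t\}\ge H(t)$ for all $t$. Apply Theorem 3.5 with $\varphi=F$, $\psi=F_s$ and $\eta=\|G_s\|/\sqrt s$. Parts (a) and (c) give

$$\sqrt s\,|F_s^*-F^*|\le\|G_s\|,\qquad \sqrt s\,\rho_H(X^*_{\varepsilon s},X^*_\varepsilon)\le\frac{2D}\varepsilon\|G_s\|,$$

which prove 1) and 3). Part (b) gives, for each $r>0$,

$$P\{\Delta(X_s^*,X^*)\ge r\}\le P\{\|G_s\|\ge\gamma\sqrt s\}\le\frac{E\|G_s\|}{\gamma\sqrt s}\to0 .\qquad∎$$

Statement 1) is printed in [6] with $\lim$, although the argument there yields only $\liminf$. To cover the printed form as well, we show that the limit exists. The limit law is Shapiro's [12], and here it follows from the Hölder estimate without a delta theorem. The exclusion of atoms is a classical Gaussian conditioning argument (compare [15]).

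**Theorem 4.8.** *Under assumptions C, for every real $t$,*

$$\lim_{s\to\infty}P\{\sqrt s\,|F_s^*-F^*|<t\}=P\{|\mu(h)|<t\}\ge H(t),\qquad\text{where }\ \mu(g)=\min_{X^*}g .$$

**Proof.** We have

$$\mu(G_s)-K(G_s)\sqrt{\Delta(X_s^*,X^*)}\ \le\ \sqrt s\,(F_s^*-F^*)\ \le\ \mu(G_s).$$

The upper bound comes from minimizing $F_s$ over $X^*$ only. For the lower bound, take $x\in X_s^*$, note that $\sqrt s\,(F_s^*-F^*)\ge G_s(x)$, and move $x$ to a nearest point of $X^*$.

The subtracted term tends to zero in probability by Theorem 2.3 and statement 2). Hence $\sqrt s\,(F_s^*-F^*)\xrightarrow{D}\mu(h)$. Since $|\mu(h)|\le\|h\|$ and the case $t\le0$ is trivial, it remains to show that $P\{\mu(h)=b\}=0$ for each $b\ne0$.

The covariance $R(x,z)=E\xi_1(x)\xi_1(z)$ of $h$ is continuous by dominated convergence. Almost surely $h$ vanishes on $Z=\{x\in X^*\mid R(x,x)=0\}$, because it is continuous and vanishes on a countable dense subset of $Z$. The set $X^*\setminus Z$ is covered by the countably many compact sets

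$$U=\{x\in X^*\mid R(x,z)\ge1/j\},$$

where $j=1,2,\dots$ and $z$ runs over a countable dense subset of $X^*\setminus Z$. Thus, outside a null set, $\mu(h)=b$ forces $\min_Uh=b$ for one of the nonempty sets $U$.

Fix such a set $U$ and its point $z$, and write

$$h=\tilde h+h(z)\,\frac{R(\cdot,z)}{R(z,z)} .$$

The process $\tilde h$ is jointly Gaussian with $h(z)$ and uncorrelated with it, so the two are independent. For fixed $\tilde h$, the value $\min_Uh$ is strictly increasing in $h(z)$, and so equals $b$ for at most one value of $h(z)$. Since $h(z)$ has a density, Fubini's theorem gives $P\{\min_Uh=b\}=0$. ∎

**Remark 4.9.** Convexity of $X$ and positivity of $\varepsilon$ are implicit in [6], and the former cannot be dropped from 3). Take $X=\{0,1\}$ and $f(x,\theta)=x(\varepsilon+\theta)$, with $\theta=\pm1$ equally likely. Then $X^*_\varepsilon=\{0,1\}$, whereas $X^*_{\varepsilon s}=\{0\}$ whenever $\theta_1+\dots+\theta_s>0$. The probability of this event tends to $1/2$.
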